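\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Factored DCM Bandits: Multiplayer Minimax Regret for Every Monotone Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multiplayer Dependent Click Model (DCM) bandit, each of $M$ players picks one of $L$ components of every displayed item, and the known regret bounds grow with the number $L^M$ of joint items. We determine when this growth can be avoided, assuming that attraction is a monotone function, the link, of the unknown qualities of the components. For fixed numbers of players and slots, one explicit formula gives the minimax regret up to logarithmic factors. It covers every monotone link when there is one slot, and every continuous monotone link when there are several. A single algorithm attains it without knowing the link, with hidden actions and private clicks. The matching lower bound holds for a centralized learner who knows the link. As $M$ grows, polynomial regret is possible if and only if a bounded number of players can always recover a polynomial fraction of any available gain.
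\end{abstract}

\begin{IEEEkeywords}
multi-armed bandits, factored bandits, dependent click model, information asymmetry, minimax regret
\end{IEEEkeywords}

\section{Introduction}

The dependent click model~\cite{guo,dcm} describes a user who reads down a list and may click several times before leaving. Wang, Shih and Chang~\cite{source} introduced a version in which every entry of the list is assembled by $M$ players. The players cannot communicate, and may see neither each other's actions nor each other's feedback. With $L$ choices per player there are $L^M$ joint items, and all bounds in~\cite{source} scale with this number. That paper asks for lower bounds, and for assumptions that make the regret polynomial in $L$. It suggests tying the attraction of a joint item to its components through a link function, for example a generalized linear one.

A link reduces the number of unknowns to $ML$, but the number of unknowns does not determine the regret. If a bundle is as attractive as its best component, each player can search alone. If it is as attractive as its worst component, nothing may improve until all players find good components in the same round. The question is therefore which links are easy, and how hard the others are. To our knowledge this was open even for one decision-maker and one slot, where the model is a factored bandit~\cite{factored}.

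\paragraph{Our Contribution.}
We answer this question for links that are nondecreasing in each argument.
\begin{itemize}
\item \textbf{The minimax regret of every link.} We define an explicit quantity $\Gamma_\varphi(L,T)$ and show that it gives the minimax regret of the link $\varphi$ up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:main}). We assume no smoothness, symmetry, strict monotonicity or gap.
\item \textbf{One algorithm for all links.} \texttt{mClimb} attains this rate under both action and reward asymmetry, and it is not told $\varphi$. Knowledge of the link and free communication therefore do not change the rate.
\item \textbf{A criterion for polynomial regret.} A class of links admits sublinear regret polynomial in $M$ and $L$ if and only if it has \emph{bounded complementarity} (Theorem~\ref{thm:poly}).
\end{itemize}

The formula is easy to evaluate. Every analytic generalized linear link has rate $\sqrt{LT}$, even where its derivative vanishes. Some smooth, strictly increasing generalized linear links have rate $\sqrt{L^MT}$, and a cubic polynomial link has a regime of order $L^{1/3}T^{2/3}$. Sections~\ref{sec:problem}--\ref{sec:examples} give the model, the results and these examples. Section~\ref{sec:related} reviews earlier work. All proofs are in the appendices.

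\section{Problem Statements}\label{sec:problem}

\subsection{Multi-Agent Cascading Bandits with Multiple Clicks}

Let $L\ge2$. The joint items are the tuples $e=(e^1,\dots,e^M)\in E=[L]^M$, and player $i$ controls coordinate $i$. Two joint items are \emph{adjacent} if they differ in exactly one coordinate. In each round every player chooses its coordinate in each of $K\le L^M$ slots, which produces a list $A=(e_1,\dots,e_K)$.

Each joint item has an unknown attraction $w(e)\in[0,1]$. Uncoordinated players may produce the same joint item twice, so we set $w_k(A)=0$ if $e_k$ occurs in an earlier slot, and $w_k(A)=w(e_k)$ otherwise. The user examines the slots in order and clicks slot $k$ with probability $w_k(A)$. After a click there, the user leaves satisfied with probability $v_k$. We assume $v_1\ge\dots\ge v_K$, with the values unknown to the players. The expected reward is
\[
V(A)=1-\prod_{k=1}^K\bigl(1-v_kw_k(A)\bigr).
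\]
The regret over a known horizon $T$ is $R_T=\E\sum_{t\le T}(V^\star-V(A_t))$, where $V^\star=\max_AV(A)$.

A player observes which slots were clicked in a session. As in~\cite{source}, there are three information structures.

\paragraph{Problem A: Action asymmetry.} Actions are hidden, and all players observe the same session.

\paragraph{Problem B: Reward asymmetry.} Actions are public, and each player observes its own independent session.

\paragraph{Problem C: Both.} Actions are hidden, and the sessions are independent.

The players agree beforehand on a protocol, which includes a shared random seed. For lower bounds we use a stronger \emph{centralized learner}. It knows $v$, chooses the whole list, and sees $M$ independent $\mathrm{Bernoulli}(w(e_k))$ samples for every slot $k$. It can simulate any protocol for Problems A--C.

\subsection{Monotone Links}

A \emph{link} is any function $\varphi:[0,1]^M\to[0,1]$ that is nondecreasing in each coordinate. We assume
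\[
w(e)=\varphi(u(e)),\qquad u(e)=\bigl(u_1(e^1),\dots,u_M(e^M)\bigr),
\]
for unknown \emph{qualities} $u_i:[L]\to[0,1]$. Thus a better component never hurts, but how much it helps may depend arbitrarily on the other components.

\section{Main Results}\label{sec:main}

\subsection{The Complexity of a Link}

We measure distances between probabilities by
\[
\rho(p,q)=|g(p)-g(q)|,\qquad g(p)=\arcsin\sqrt p .
\]
About $\rho(p,q)^{-2}$ samples are needed to tell $p$ from $q$.

Consider two quality vectors $\ell\le h$ in $[0,1]^M$. For $S\subseteq[M]$, let $\varphi_S$ be the value of $\varphi$ at the vector that equals $h$ on $S$ and $\ell$ elsewhere. Write
\begin{gather*}
\Delta=\varphi(h)-\varphi(\ell),\\
\delta_S=\varphi_S-\varphi(\ell),\qquad \rho_S=\rho(\varphi_S,\varphi(\ell)).
\end{gather*}

\begin{definition}\label{def:gamma}
For $\lambda\ge1$, with $1/0=\infty$, let
\begin{align*}
\tau_\lambda(\ell,h)&=\min_{\emptyset\ne S\subseteq[M]}\ \lambda^{|S|}/\rho_S^2,\\
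\Gamma_\varphi(\lambda,T)&=\sup_{\ell\le h}\ \Delta\cdot\min\{T,\tau_\lambda(\ell,h)\}.
\end{align*}
\end{definition}

To interpret this, give player $i$ one component of quality $h_i$ and $L-1$ components of quality $\ell_i$. A group $S$ can find its good components by exhaustive search in about $L^{|S|}/\rho_S^2$ rounds. Until some group succeeds, each round costs $\Delta$. We show that these two-valued instances are the hardest ones, up to logarithmic factors, for every link.

\subsection{An Algorithm for Problems A, B and C}

Put
\[
\iota=3\log(2MLT),\quad r_n=\sqrt{\iota/n},\quad W=\lceil10^4K^4ML\iota\rceil .
\]
The players maintain a joint item $a$, called the \emph{incumbent}, and candidate sets $C_i\subseteq[L]$. They also maintain a \emph{stock} $B=(b_1,\dots,b_K)$ of distinct joint items, which fills the slots that are not being explored.

\paragraph{Showing an item.}
Exploration takes place in one slot $k$, behind a fixed prefix of $k-1$ distinct items. To \emph{show} $x$, the players put $x$ in slot $k$ and fill each later slot with the first stock item not yet used.

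Suppose that $y$ agrees with $x$ outside coordinate $i$. We call player $i$ the \emph{owner} of the pair $(x,y)$. The owner can \emph{switch to} $y$: it turns slot $k$ into $y$ and, if $y$ occupies a later slot, turns that slot into $x$. Both changes involve only coordinate $i$, so the other players need not know about them. A \emph{block} consists of consecutive rounds with the same list. During a block each player records its own click frequency in slot $k$.

\paragraph{Sending a bit.}
To send a bit over $(x,y,n)$, the players show $x$ for two blocks of $n$ rounds. In the second block the owner switches to $y$ if the bit is $1$. Every other player reads $1$ if its two frequencies are at $\rho$-distance more than $2r_n$.

\paragraph{The test.}
In \texttt{Test}$(x,y,n)$, the players first show $x$ for two blocks of $n$ rounds, and the owner switches to $y$ in the second. From its frequencies $\hat p_x,\hat p_y$ the owner computes $Z=g(\hat p_y)-g(\hat p_x)$. The verdict is $+$ if $Z>6r_n$, it is $-$ if $Z<-6r_n$, and it is $0$ otherwise. The owner then sends the two bits $\ind\{\text{verdict is }+\}$ and $\ind\{\text{verdict is }-\}$ over $(x,y,n)$. The test takes $6n$ rounds. A bit $1$ is sent only after the owner has seen a difference large enough for the others to detect.

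\paragraph{Probes.}
The main loop (Algorithm~\ref{alg:climb}) runs random tests in slot~1, which we call \emph{probes}. A probe perturbs the incumbent in a random number of coordinates. In that context it compares one player's incumbent component with a random challenger. By monotonicity, a component that wins in one context is at least as good in every context. The length $n$ equals $2^m$ with probability $2^{-m-1}$ for $1\le m\le\lceil\log_2T\rceil$, and equals $1$ otherwise.

\begin{algorithm}[t]
\caption{\texttt{mClimb}}\label{alg:climb}
\begin{algorithmic}[1]
\REQUIRE $M,L,K,T$ and a shared seed
\STATE $a\gets(1,\dots,1)$; $C_i\gets[L]$ for all $i$; $s\gets1$; $N\gets0$
\STATE $B\gets$ any $K$ distinct joint items
\WHILE{rounds remain}
\STATE Draw independently a length $n$, a uniform permutation $\pi$ of $[M]$, a uniform $j\in[M]$, and a uniform $z\in\prod_iC_i$
\STATE Let $x_m$ be $a$ with coordinates $\pi(1),\dots,\pi(m)$ replaced by those of $z$
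\STATE Run \texttt{Test}$(x_{j-1},x_j,n)$ in slot 1 with owner $i=\pi(j)$
\STATE $N\gets N+1$
\IF{the verdict is $-$ and $z^i\ne a^i$}
\STATE $C_i\gets C_i\setminus\{z^i\}$
\ELSIF{the verdict is $+$}
\STATE $a^i\gets z^i$; $s\gets1$; $N\gets0$
\ENDIF
\IF{$N=4^sW$}
\STATE $B\gets\texttt{Rebuild}(2^{-s})$; $s\gets s+1$; $N\gets0$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{Rebuilding the stock.}
\texttt{Rebuild}$(\varepsilon)$ returns a new stock with $b'_1=a$. For $k=2,\dots,K$ it selects $b'_k$ by exploring in slot $k$ behind the prefix $P=(b'_1,\dots,b'_{k-1})$. The old stock fills the later slots.

Let $Y$ be the set of items outside $P$ that are adjacent to an item of $P$. Form a tree on $P\cup Y$ by joining each $b'_j$, $j\ge2$, to an adjacent earlier item, and each item of $Y$ to an adjacent item of $P$. Let $\bar n$ be the least power of $4$ with $8Kr_{\bar n}\le\varepsilon$. Start with no leader, and at each level $n=1,4,\dots,\bar n$ do the following.
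\begin{enumerate}
\item If there is no leader, test the tree edges in turn with length $n$, stopping at the first nonzero verdict. If there is one, the owner of that edge $(x,y)$ becomes the leader, and $(x,y,n)$ becomes its channel.
\item If there is now a leader, show each remaining item of $Y$ for a block of $n$ rounds. The leader marks the items whose value $g(\hat p)$ is more than $2r_n$ below the largest. It sends the marks over its channel, one bit per item, and the marked items are discarded.
\end{enumerate}
The first remaining item of $Y$ becomes $b'_k$. All arbitrary choices follow a fixed rule. If a decoding error leaves a player with no valid instruction, it may act arbitrarily.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every link $\varphi$ and all qualities, the regret of \texttt{mClimb} in each of Problems A, B and C satisfies
\begin{align*}
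R_T\le{}&1+CKM^2\iota^3\,\Gamma_\varphi(ML,T)\\
&+C(K-1)K^2M\iota^2\sqrt{LT}.
\end{align*}
\end{theorem}

The algorithm never enumerates $E$. It does keep searching over groups of all sizes, since it cannot know that the link is easy. The proof shows that this search is affordable. Whenever it loses reward relative to the incumbent, it produces $-$ verdicts at a corresponding rate, and there are at most $ML$ of those. Whenever the incumbent is poor, it produces $+$ verdicts, and there are $O(M\log L)$ of those in expectation.

\subsection{A Matching Lower Bound}

Let $\kappa=v_1\prod_{k=2}^K\bigl(1-v_k\varphi(1,\dots,1)\bigr)$.

\begin{theorem}\label{thm:lower}
Let $L\ge8MK$. For every link $\varphi$, every $T$, and every centralized learner that knows $\varphi$,
\[
\sup_uR_T\ \ge\ \frac{\kappa}{1024\,MK}\,\Gamma_\varphi(L/M,T).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $M$, $K$, $v$ and a nonconstant link $\varphi$ with $\kappa>0$. If $K\ge2$, assume that $\varphi$ is continuous. There are $c,C>0$ such that, for all $L\ge8MK$ and all $T$, the minimax regret $R_T^\star$ satisfies
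\[
c\,\Gamma_\varphi(L,T)\le R_T^\star\le C\,\Gamma_\varphi(L,T)\log^3(LT).
\]
This holds for the centralized learner and in each of Problems A, B and C. The upper bound is attained without knowledge of $\varphi$.
\end{corollary}

\subsection{When Is the Regret Polynomial?}

We now let the number of players grow.

\begin{definition}
A class $\mathcal F$ of links, with any numbers of players, has \emph{bounded complementarity} if there is an integer $d\ge1$ with the following property. For every $\varphi\in\mathcal F$ and every $\ell\le h$, some set $S$ with $|S|\le d$ has $\delta_S\ge(\Delta/(2M))^d$.
\end{definition}

\begin{theorem}\label{thm:poly}
Fix $K$ and $v$ with $v_1>0$ and $v_k<1$ for $k\ge2$. For any class $\mathcal F$ of links, the following are equivalent.
\begin{enumerate}
\item[(a)] There are $c,\alpha>0$ such that, for all $\varphi\in\mathcal F$, $L$ and $T$, some centralized learner that knows $\varphi$ has $\sup_uR_T\le c(ML)^cT^{1-\alpha}$.
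\item[(b)] \texttt{mClimb} satisfies a bound of this form in Problem C.
\item[(c)] $\mathcal F$ has bounded complementarity.
\end{enumerate}
\end{theorem}

For a single link, the exponent of $L$ is the size of the group that has to move together. Define the \emph{order} of a nonconstant link as the least $d\in[M]$ such that
\[
\inf_{\ell\le h:\ \Delta>0}\ \max_{|S|\le d}\ \delta_S/\Delta>0 .
\]

\begin{theorem}\label{thm:order}
Fix $M$, $K$, $v$ with $v_1>0$, and a link of order $d$ whose values are bounded away from $0$ and $1$. Then \texttt{mClimb} has regret $O(\sqrt{L^dT}\log^3(LT))$. Conversely, there is $c>0$ such that for every $L\ge8MK$, at some horizon $T$, every centralized learner has $\sup_uR_T\ge c\sqrt{L^dT}$.
\end{theorem}

\section{Examples}\label{sec:examples}

Write $\bar x=(x_1+\dots+x_M)/M$.

\begin{proposition}\label{prop:table}
Let $M\ge2$ and $L\ge3$. For each link in Table~\ref{tab:rates}, $\Gamma_\varphi(L,T)$ equals the minimum of $T$ and the stated rate, up to factors that depend only on the link.
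\end{proposition}

\begin{table*}[t]
\centering
\caption{Rates of nonconstant links. By Corollary~\ref{cor:main} they are minimax up to logarithmic factors.}\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cll}
\hline
&Link $\varphi(x)$&Rate\\\hline
1&continuous and submodular, e.g.\ $\bar x$, $\max_ix_i$, $1-\prod_i(1-x_i)$&$\sqrt{LT}$\\
2&$\sigma(\bar x)$ with $\sigma$ real analytic on $[0,1]$&$\sqrt{LT}$\\
3&$d$-th largest coordinate of $x$&$\sqrt{L^dT}$\\
4&$\prod_ix_i$&$L^M+\sqrt{LT}$\\
5&$(1+x_1x_2+x_1^m+x_2^m)/5$, with $M=2$ and $m\ge3$&$\min\{L^{1/m}T^{1-1/m},\,L\sqrt T\}$\\
6&$(1+\exp(-1/\bar x))/2$, for $T\ge L^{M^2}$&$\sqrt{L^MT}$\\\hline
\end{tabular}
\end{table*}

Rows 2 and 6 address the suggestion of~\cite{source}. A generalized linear link gives the rate $\sqrt{LT}$ when it is analytic, but smoothness and strict monotonicity are not enough. Row 3 shows that every exponent from $1$ to $M$ occurs. Row 5 shows that intermediate powers of $T$ occur as well: for $m=3$ the rate is $L^{1/3}T^{2/3}$ throughout $L\le T\le L^4$.

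For growing $M$, the class of all submodular links has bounded complementarity. So does the $d$-th largest coordinate for fixed $d$. The median and the product do not.

\section{Related Work}\label{sec:related}

\paragraph{Click-model and multiplayer bandits.}
Cascading and DCM bandits were studied in~\cite{cascade,dcm}, and the minimax rate of the cascade model was found in~\cite{vial}. The information-asymmetric framework comes from~\cite{chang22}, with later refinements in~\cite{chang23,nguyen}. Those multiplayer bounds, like the ones in~\cite{source}, treat joint actions as unrelated arms. Signaling by a scheduled deviation is the sabotage idea of~\cite{chang23,source}, where actions are observed. Signaling through noisy rewards is used in collision models~\cite{sic,huang}.

\paragraph{Factored and nonlinear rewards.}
The closest model is that of Zimmert and Seldin~\cite{factored}, which extends rank-one bandits~\cite{rank1}. Their algorithm also compares components without knowing the reward function. It needs no full ranking of the components, but the best one must win by a positive margin in every context. This fails in general for the maximum and the minimum. Their bounds are gap-dependent and match up to an instance-dependent factor.

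Nonlinear rewards for subset selection are studied in~\cite{dart}, and gap-based identification under monotone aggregation in~\cite{wagde}. Chen, Han and Wang~\cite{chw} classify scalar links for \emph{adversarial} subset selection. There, smooth non-polynomial links are as hard as unrelated arms, in contrast with row 2 of Table~\ref{tab:rates}. Scalar links of a linear score are treated in~\cite{glm,ridge,liu}; in particular, Rajaraman et al.~\cite{ridge} relate the initial search cost on the Euclidean ball to the link. We know of no earlier link-by-link characterization for multivariate monotone links.

\paragraph{Techniques.}
Charging regret to information gained follows the information-ratio method~\cite{russo}. Our harmonic potential is standard for probabilistic recurrences~\cite{kuw}. Spending equal effort on all test lengths is Levin's work investment strategy (see~\cite{goldreich}). Step 2 of \texttt{Rebuild} is successive elimination~\cite{evendar}.

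\section{Conclusion}

The regret of a monotone link is governed by the time that the fastest group of players needs to detect an improvement. For fixed $M$ and $K$, this determines the minimax regret up to logarithmic factors in all three asymmetric problems. For growing $M$, it identifies exactly the classes of links that avoid the cost $L^M$ in favor of a polynomial one.

\paragraph{Open problems.}
Our bounds do not match in $M$, $K$ or the logarithmic factors. We have not removed the shared seed or the assumption that the termination probabilities are nonincreasing. Links that are not monotone are not covered.

\appendices

\section{Important Lemmas}

\begin{lemma}\label{lem:rho}
For $p,q\in[0,1]$ and $\rho=\rho(p,q)$,
\[
\tfrac4{\pi^2}\rho^2\le|p-q|\le\rho,\qquad \sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos\rho .
\]
On a compact subinterval of $(0,1)$ we have $\rho=O(|p-q|)$. If $\hat p$ is the mean of $n$ independent $\mathrm{Bernoulli}(p)$ variables, then $\Pr[\rho(\hat p,p)>r_n]\le2e^{-\iota}$.
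\end{lemma}

\begin{proof}
Write $p=\sin^2\alpha$ and $q=\sin^2\beta$ with $0\le\beta\le\alpha\le\pi/2$. The identity is the formula for $\cos(\alpha-\beta)$. Also $p-q=\sin(\alpha+\beta)\sin\rho$, with $\sin\rho\le\sin(\alpha+\beta)\le1$ and $2\rho/\pi\le\sin\rho\le\rho$. The function $g$ is Lipschitz away from $0$ and $1$. Finally, Jensen's inequality gives $\mathrm{kl}(q,p)\ge-2\log\cos\rho\ge\rho^2$, so Chernoff's bound makes each tail at most $\exp(-nr_n^2)$.
\end{proof}

We analyze a \emph{reference run} of the algorithm. It plays all the prescribed blocks, but each bit is also handed to the listeners, who use its true value. All players then share the same state. We let this run continue past round $T$. A block of length $n$ is \emph{accurate} if every player's frequency is within $\rho$-distance $r_n$ of the true click probability. Given the past, a block fails to be accurate with probability at most $2Me^{-\iota}$. This needs no independence between players, so it covers Problems A, B and C.

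During exploration in slot $k$, let $\tilde w(e)=0$ for $e$ in the prefix and $\tilde w(e)=w(e)$ otherwise. The click probability of $e$ in slot $k$ is $f(e)=q\tilde w(e)$, where $q$ is the probability of passing the prefix. In slot 1 we have $f=w$.

\begin{lemma}\label{lem:test}
Let $\rho=\rho(f(x),f(y))$, and suppose that the blocks involved are accurate.
\begin{enumerate}
\item[(a)] A nonzero verdict of \texttt{Test}$(x,y,n)$ has the sign of $f(y)-f(x)$ and implies $\rho>4r_n$. A zero verdict implies $\rho\le8r_n$.
\item[(b)] Every bit sent by the algorithm is read correctly.
\end{enumerate}
\end{lemma}

\begin{proof}
The statistic $Z$ is within $2r_n$ of $g(f(y))-g(f(x))$, which gives (a). For a bit $0$, a listener's two frequencies are within $2r_n$ of each other. A bit $1$ is sent over $(x,y,n)$ only after a nonzero verdict on that triple. The two frequencies are then at distance at least $\rho-2r_n>2r_n$.
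\end{proof}

Let $w_k^\star$ be the $k$-th largest attraction, counted with multiplicity. Put $q_k^\star=\prod_{j<k}(1-v_jw_j^\star)$. For the current incumbent $a$ define
\begin{gather*}
\Delta_a=w_1^\star-w(a),\qquad \mu_k=\min\{w_k^\star,w(a)\},\\
D_k(p)=q_k^\star(\mu_k-p)^+ .
\end{gather*}
Note that $D_k(p)$ is nonincreasing in $k$. A sequence of distinct items $(b_1,b_2,\dots)$ is \emph{$\varepsilon$-good} if $D_j(w(b_j))\le\varepsilon$ for all $j$. Every stock is $1$-good.

\begin{lemma}\label{lem:list}
(a) Every list satisfies $\prod_{j<k}(1-v_jw_j(A))\ge q_k^\star$ for $k\le K+1$. In particular $V^\star=1-q_{K+1}^\star$.

(b) Suppose that the prefix and the stock are $\varepsilon$-good. A round in which $x$ is shown in slot $k$, with or without a switch to $y$, has regret at most
\[
K\Delta_a+(K-1)\varepsilon+D_k(\tilde w(x))+D_k(\tilde w(y)).
\]
\end{lemma}

\begin{proof}
(a) For $v\ge v'$ and $p\ge p'$,
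\[
(1-vp)(1-v'p')\le(1-vp')(1-v'p).
\]
So sorting the first $k-1$ attractions in decreasing order cannot increase the product. After sorting, the $j$-th is at most $w_j^\star$.

(b) Telescoping gives
\begin{align*}
V^\star-V(A)&=\sum_jq_j^\star v_j\bigl(w_j^\star-w_j(A)\bigr)\prod_{m>j}\bigl(1-v_mw_m(A)\bigr)\\
&\le K\Delta_a+\sum_jD_j(w_j(A)),
\end{align*}
because $w_j^\star-\mu_j\le\Delta_a$. Each prefix slot contributes at most $\varepsilon$. Before a switch, each slot $j>k$ holds an unrepeated stock item of index at most $j$, so it also contributes at most $\varepsilon$. Slot $k$ contributes $D_k(\tilde w(x))$. A switch changes the term of slot $k$ to $D_k(\tilde w(y))$. It changes at most one later term, to $D_j(\tilde w(x))\le D_k(\tilde w(x))$.
\end{proof}

We call $D_k(\tilde w(x))+D_k(\tilde w(y))$ the \emph{exploration cost} of the round, taking $y=x$ when no pair is involved.

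\begin{lemma}\label{lem:rebuild}
Let $\varepsilon\le1$. As long as its blocks are accurate, \texttt{Rebuild}$(\varepsilon)$ uses at most $W/\varepsilon^2$ rounds and has total exploration cost at most $W/\varepsilon$. Its prefixes and its output are $\varepsilon$-good.
\end{lemma}

\begin{proof}
We have $D_1(w(a))=0$. Fix $k\ge2$, and let $f^\star$ be the maximum of $f$ over the initial set $Y$.

\textbf{$Y$ contains a good item.} Some $e\notin P$ has $w(e)\ge w_k^\star$. Let $e^\star$ consist of a best component of each player. Walk from $a$ to $e^\star$ and then to $e$, changing one coordinate at a time. By monotonicity, $w\ge w(a)$ on the first part and $w\ge w(e)$ on the second. The first item of the walk outside $P$ lies in $Y$ and has attraction at least $\mu_k$. Hence $f^\star\ge q\mu_k$. Since $q\ge q_k^\star$ by Lemma~\ref{lem:list}(a),
\begin{equation}\label{eq:short}
D_k(\tilde w(x))\le(f^\star-f(x))^+\quad\text{for all }x\in E .
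\end{equation}

\textbf{State after level $n$.} The tree has at most $KML$ vertices and diameter at most $K$. If there is no leader after level $n$, then $f$ changes by at most $8r_n$ along each edge, by Lemmas~\ref{lem:rho} and~\ref{lem:test}. So $f^\star-f\le8Kr_n$ on the whole tree. If there is a leader, accuracy ensures that a maximizer of $f$ on $Y$ is never marked. Every remaining item then has $f^\star-f\le4r_n$. In both cases $f^\star-f(b'_k)\le8Kr_{\bar n}\le\varepsilon$, and~\eqref{eq:short} gives $D_k(w(b'_k))\le\varepsilon$.

\textbf{Cost.} By the state after the previous level, every item tested or sampled at level $n$ has $f^\star-f\le16Kr_n$. For $n=1$ this is trivial. In particular, both items of a channel of length $n'$ have $f^\star-f\le16Kr_{n'}$. So each block at level $n$, of length $n'\le n$, has exploration cost at most $32Kr_{n'}n'\le32K\sqrt{\iota n}$.

A level has at most $6KML$ blocks for tests, $KML$ for sampling and $2KML$ for bits. Also $\bar n\le256K^2\iota/\varepsilon^2$. Slot $k$ therefore takes at most
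\[
9KML\cdot\tfrac43\bar n\le3072\,K^3ML\iota/\varepsilon^2
\]
rounds, and its exploration cost is at most
\[
9KML\cdot64K\sqrt{\iota\bar n}\le9216\,K^3ML\iota/\varepsilon .
\]
Summing over $k$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\lambda=ML$ and $\Gamma=\Gamma_\varphi(\lambda,T)$. Note that $\lambda\ge2$ and $\iota\ge4$. Let $\mathcal G$ be the event that all blocks of the reference run that start by round $T$ are accurate. On $\mathcal G$, the real and reference runs agree through round $T$, by Lemma~\ref{lem:test}(b). The complement contributes at most $T\cdot2MTe^{-\iota}\le1$ to the regret.

From now on we work in the reference run. A probe is \emph{live} if it starts by round $T$ and all earlier blocks were accurate. This is determined before the probe is drawn, and there are at most $T$ live probes. A sum without an index runs over the live probes.

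Consider a probe with pair $(x,y)=(x_{j-1},x_j)$, and let $\rho=\rho(w(x),w(y))$. Write $\E'$ for expectation given the history before the probe, and define
\begin{align*}
G&=\E'(w(x)-w(y))^+,\\
I^\pm&=\E'\bigl[\rho^2\,\ind\{\pm(w(y)-w(x))>0\}\bigr].
\end{align*}
A verdict $\pm$ is \emph{correct} if $\pm(w(y)-w(x))>0$. Let $p^\pm$ be the conditional probability of a correct verdict $\pm$.

\textbf{Step 1: Charging regret to probes.}
As long as all blocks have been accurate, the stock is $2^{1-s}$-good. This is trivial for $s=1$. For $s>1$ it follows from Lemma~\ref{lem:rebuild}, since $a$ has not changed since the last rebuild.

In slot 1 we have $D_1(p)=(w(a)-p)^+$. For every $m$,
\[
(w(a)-w(x_m))^+\le\sum_{j'=1}^M\bigl(w(x_{j'-1})-w(x_{j'})\bigr)^+ .
\]
The right side has conditional mean $MG$, because $j$ is uniform. The length $n$ is independent of $(x,y)$, and $\E n\le1+\frac12\lceil\log_2T\rceil\le\iota$. By Lemma~\ref{lem:list}(b), the conditional expected regret of a live probe is at most
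\[
6\iota\bigl(K\Delta_a+2(K-1)2^{-s}+2MG\bigr).
\]

For $K=1$, rebuilding takes no rounds. For $K\ge2$, on $\mathcal G$, the part of a call \texttt{Rebuild}$(2^{-s})$ that falls within the horizon has regret at most
\[
4^sW\bigl(K\Delta_a+2(K-1)2^{-s}\bigr)+2^sW .
\]
The call follows $4^sW$ live probes with the same $a$ and $s$. We charge each of them $K\Delta_a+3(K-1)2^{-s}$. Altogether,
\begin{equation}\label{eq:master}
R_T\le1+13\iota\,\E\sum\bigl(K\Delta_a+MG+(K-1)2^{-s}\bigr).
\end{equation}

\textbf{Step 2: Counting verdicts.}
Each correct $-$ verdict removes an element of some $C_i$. Hence
\begin{equation}\label{eq:minus}
\E\sum p^-\le ML .
\end{equation}

Order each player's components by quality, breaking ties in a fixed way. Let $k_i$ be the number of components above $a^i$. Before a live probe, all nonzero verdicts were correct. So $a^i$ has only moved up, and every deleted component was below the incumbent when it was deleted. Therefore $C_i$ contains $a^i$ and all $k_i$ components above it. Let
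\[
\Phi=\sum_{i=1}^MH_{k_i},\qquad H_k=\sum_{m=1}^k\frac1m ,
\]
so that $0\le\Phi\le M\iota$.

Condition further on $n,\pi,j$ and on the coordinates of $z$ other than $i=\pi(j)$. This fixes $x$. For $b\in C_i$, let $y_b$ be $x$ with coordinate $i$ set to $b$. The probability that $z^i=b$ and the verdict is a correct $+$ equals
\[
\frac{\ind\{w(y_b)>w(x)\}}{|C_i|}\,\Pr\bigl[g(\hat p_{y_b})-g(\hat p_x)>6r_n\bigr].
\]
This vanishes unless $b$ is above $a^i$. It is nondecreasing in the rank of $b$, because $w(y_b)$ is nondecreasing and binomial laws are stochastically increasing in their parameter.

Thus, given a correct $+$ verdict, the new value of $k_i$ is stochastically at most a uniform element of $\{0,\dots,k_i-1\}$. Since $\frac1k\sum_{m=0}^{k-1}H_m=H_k-1$, such a verdict lowers $\Phi$ by at least $1$ in expectation. Only the last live probe can have an incorrect nonzero verdict. So the decreases caused by correct verdicts of live probes total at most $M\iota$, and
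\begin{equation}\label{eq:plus}
\E\sum p^+\le M\iota .
\end{equation}

\textbf{Step 3: Bounding the information.}
Fix a pair with $\rho^2>64\iota/T$, and let $n$ be the least power of $2$ with $n\rho^2>64\iota$. Then $2\le n\le2^{\lceil\log_2T\rceil}$ and $n\le128\iota/\rho^2$. This length is drawn with probability $1/(2n)\ge\rho^2/(256\iota)$. The owner's first two frequencies are then within $r_n$ of their means, in the distance $\rho$, with probability at least $1-4e^{-\iota}\ge\frac12$. In that case the verdict is nonzero and correct, because $\rho>8r_n$. Hence $I^\pm\le512\iota p^\pm+64\iota/T$. With~\eqref{eq:minus} and~\eqref{eq:plus},
\begin{equation}\label{eq:info}
\E\sum I^+\le576M\iota^2,\qquad \E\sum I^-\le576\lambda\iota .
\end{equation}

\textbf{Step 4: Comparing losses with information.}
By Definition~\ref{def:gamma}, every pair $\ell\le h$ satisfies
\begin{equation}\label{eq:key}
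\Delta\le\Gamma\Bigl(\frac1T+\max_{S\ne\emptyset}\frac{\rho_S^2}{\lambda^{|S|}}\Bigr).
\end{equation}
If a probed pair has $w(y)<w(x)$, then $\ell=u(y)$ and $h=u(x)$ satisfy $\ell\le h$ and differ in one coordinate. The maximum in~\eqref{eq:key} is then $\rho^2/\lambda$. So $G\le\Gamma(1/T+I^-/\lambda)$, and~\eqref{eq:info} gives
\begin{equation}\label{eq:G}
\E\sum G\le(1+576\iota)\Gamma .
\end{equation}

Next take $\ell=u(a)$ and $h=u(e^\star)$, where $e^\star$ consists of the top component of each player. Then $\Delta=\Delta_a$, and $e^\star\in\prod_iC_i$ by Step~2. Fix $S=\{i_1,\dots,i_d\}$. Starting from $a$, replace coordinates $i_1,\dots,i_d$ in turn by those of $e^\star$. Let $\gamma_m\ge0$ be the increase of $g(w)$ at step $m$, so that $\sum_{m=1}^d\gamma_m=\rho_S$.

Step $m$ is probed if $j=m$, the permutation starts with $i_1,\dots,i_m$, and $z$ agrees with $e^\star$ in these coordinates. This event has probability at least $M^{-1}\lambda^{-m}$, and the events for different $m$ are disjoint. By Cauchy--Schwarz,
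\[
MI^+\ge\sum_{m=1}^d\frac{\gamma_m^2}{\lambda^m}\ge\frac{\rho_S^2}{\sum_{m=1}^d\lambda^m}\ge\frac{\rho_S^2}{2\lambda^{|S|}} .
\]
This holds for every $S$, so~\eqref{eq:key} gives $\Delta_a\le\Gamma(1/T+2MI^+)$. By~\eqref{eq:info},
\begin{equation}\label{eq:D}
\E\sum\Delta_a\le(1+1152M^2\iota^2)\Gamma .
\end{equation}

\textbf{Step 5: The stock term.}
Split the live probes into epochs, starting a new epoch after each $+$ verdict. By~\eqref{eq:plus}, the expected number of nonempty epochs is at most $1+M\iota\le2M\iota$. The $m$-th probe of an epoch has $m\le W(4+\dots+4^s)\le2\cdot4^sW$, so $2^{-s}\le\sqrt{2W/m}$. An epoch of $m$ probes therefore contributes at most $2\sqrt{2Wm}$ to $\sum2^{-s}$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\sum2^{-s}\le4\sqrt{WM\iota T}=O\bigl(K^2M\iota\sqrt{LT}\bigr).
\]
Substituting this bound, \eqref{eq:G} and~\eqref{eq:D} into~\eqref{eq:master} proves the theorem.
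\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix $\ell\le h$ with $\Delta>0$, and let $\tau=\tau_{L/M}(\ell,h)<\infty$. For $\theta\in E$, give component $\theta^i$ of player $i$ quality $h_i$, and give its other components quality $\ell_i$. Then $w(e)=\varphi_{S(e,\theta)}$, where $S(e,\theta)=\{i:e^i=\theta^i\}$. Let $P_\theta$ be the law of the observations on this instance, and let $P_0$ be their law when $w\equiv\varphi(\ell)$. We bound the regret averaged over a uniform $\theta$, so we may assume that the learner is deterministic.

\textbf{Information in one round.}
For a fixed $e$, the event $S(e,\theta)=S$ has probability at most $L^{-|S|}$. Since $\rho_S^2\le(L/M)^{|S|}/\tau$, the average of $\rho_{S(e,\theta)}^2$ over $\theta$ is at most
\[
\frac1\tau\sum_{S\ne\emptyset}M^{-|S|}=\frac{(1+1/M)^M-1}\tau\le\frac2\tau .
\]
The affinity of two laws is $\sum_\omega\sqrt{P(\omega)Q(\omega)}$. Write $1-\xi_\theta(A)$ for the affinity between one round of observations of the list $A$ under $P_0$ and under $P_\theta$. By Lemma~\ref{lem:rho},
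\[
\xi_\theta(A)=1-\prod_{k=1}^K\cos^M\rho_{S(e_k,\theta)}\le\frac M2\sum_{k=1}^K\rho_{S(e_k,\theta)}^2 .
\]
For every fixed $A$, the average of $\xi_\theta(A)$ over $\theta$ is thus at most $MK/\tau$.

\textbf{A likely event under $P_0$.}
Let $n=\min\{T,1+\lfloor\tau/(128MK)\rfloor\}$. Say that a list \emph{misses} $\theta$ if $S(e_k,\theta)=\emptyset$ for all $k$. A fixed list fails to miss a uniform $\theta$ with probability at most $MK/L\le\frac18$. Let $F_\theta$ be the event that
\[
\sum_{t<n}\xi_\theta(A_t)\le\tfrac1{32}
\]
and that at least half of $A_1,\dots,A_n$ miss $\theta$. Under $P_0$ the lists do not depend on $\theta$. By Markov's inequality, each of the two conditions fails with average probability at most $\frac14$. So the average of $P_0(F_\theta)$ is at least $\frac12$.

\textbf{Change of measure.}
Fix $\theta$. Record the first $n-1$ observations, but stop recording before any round that would take the running sum of $\xi_\theta(A_t)$ above $\frac1{32}$. This record determines whether $F_\theta$ occurs.

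If the sum of $\xi_\theta$ is at most $\eta$ along every path of a record, then its two laws have affinity at least $1-\eta$. This follows by induction on the number of rounds. Indeed, if the first round has value $\xi$, the affinity is at least $(1-\xi)(1-\eta+\xi)\ge1-\eta$. The total variation distance is then at most $\sqrt{1-(1-\eta)^2}\le\sqrt{2\eta}$, which equals $\frac14$ for $\eta=\frac1{32}$. So the average of $P_\theta(F_\theta)$ is at least $\frac14$.

\textbf{Regret.}
A list that misses $\theta$ has all attractions at most $\varphi(\ell)$. A list of distinct items that starts with $\theta$ has attraction $\varphi(h)$ in slot 1 and at least $\varphi(\ell)$ elsewhere. Each miss therefore costs at least
\[
v_1\Delta\prod_{k\ge2}\bigl(1-v_k\varphi(\ell)\bigr)\ge\kappa\Delta .
\]
The average regret is at least
\[
\frac{\kappa\Delta n}8\ge\frac{\kappa\Delta\min\{T,\tau\}}{1024MK}.
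\]
Taking the supremum over $\ell\le h$ completes the proof.
\end{proof}

\section{Proofs of Corollary~\ref{cor:main} and Theorem~\ref{thm:order}}

\begin{lemma}\label{lem:gamma}
Let $\lambda\ge1$.
\begin{enumerate}
\item[(a)] For $\beta\ge1$, $\Gamma_\varphi(\lambda,T)\le\Gamma_\varphi(\beta\lambda,T)\le\beta^M\Gamma_\varphi(\lambda,T)$.
\item[(b)] If a pair $\ell\le h$ has $\delta_S\ge\gamma\Delta>0$ for some $|S|\le d$, then $\Delta\min\{T,\tau_\lambda\}\le\sqrt{\lambda^dT}/\gamma$.
\item[(c)] If $\varphi$ is continuous and nonconstant, then $\Gamma_\varphi(\lambda,T)\ge c_\varphi\min\{T,\sqrt{\lambda T}\}$ for some $c_\varphi>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition. For (b), use $\tau_\lambda\le\lambda^d/(\gamma\Delta)^2$ and $\min\{T,\tau_\lambda\}\le\sqrt{T\tau_\lambda}$.

For (c), $\varphi$ is nonconstant on some axis-parallel segment. There it takes all values in some interval $[p,p+\eta]\subset(0,1)$ with $\eta>0$. Choose $\ell\le h$ on this segment with $\varphi(\ell)=p$ and $\Delta=\eta\min\{1,\sqrt{\lambda/T}\}$. Lemma~\ref{lem:rho} gives $\tau_\lambda=\Omega(\lambda/\Delta^2)=\Omega(T)$, so $\Gamma_\varphi=\Omega(\Delta T)$.
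\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Lemma~\ref{lem:gamma}(a), we may replace $ML$ and $L/M$ by $L$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}. The additive $1$ is absorbed because $\Gamma_\varphi(L,T)\ge\Gamma_\varphi(1,1)>0$. Let $K\ge2$. If $T\ge L$, Lemma~\ref{lem:gamma}(c) absorbs the term $\sqrt{LT}$. If $T<L$, it gives $R_T\le T=O(\Gamma_\varphi(L,T))$ directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:gamma}(b). For the lower bound, note that $\kappa>0$. By minimality of $d$, there is a pair with $\Delta>0$ and $\delta_S\le\Delta L^{-d/2}$ for all $|S|<d$. For $|S|\ge d$ we have $\delta_S\le\Delta$. Since $\rho_S=O(\delta_S)$, it follows that $\tau_L=\Omega(L^d/\Delta^2)$. Take $T=\lceil\tau_L\rceil$, which is $O(\tau_L)$ because $\tau_L\ge4/\pi^2$. Then $\Gamma_\varphi(L,T)\ge\Delta\tau_L=\Omega(\sqrt{L^dT})$. Apply Theorem~\ref{thm:lower} and Lemma~\ref{lem:gamma}(a).
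\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
A centralized learner can simulate the players, so (b) implies (a).

\textbf{(c) implies (b).}
For $\Delta>0$ we have $\tau_\lambda\le\lambda^d(2M/\Delta)^{2d}$. Therefore
\[
\Delta\min\{T,\tau_\lambda\}\le\Delta\,\tau_\lambda^{\frac1{2d}}T^{1-\frac1{2d}}\le2M\sqrt\lambda\,T^{1-\frac1{2d}} .
\]
Theorem~\ref{thm:upper} now gives (b) with $\alpha=1/(4d)$.

\textbf{(a) implies (c).}
Let $\kappa_0=v_1\prod_{k\ge2}(1-v_k)$, so that $0<\kappa_0\le\kappa$. Put $\beta=\max\{c,512K/\kappa_0\}$, and fix an integer $m>(2+3c)/\alpha$.

Take $\varphi\in\mathcal F$ and $\ell\le h$. The case $\Delta=0$ is trivial, so let $X=2M/\Delta\ge2$. Choose
\[
\lambda=\lceil\beta X\rceil,\qquad L=M\lambda,\qquad T=\lambda^m .
\]
Then $L\ge8MK$ and $ML\le\lambda^3$. Both $c$ and $1024MK/(\kappa_0\Delta)$ are at most $\lambda$. Theorem~\ref{thm:lower} and (a) give
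\[
\min\{T,\tau_\lambda(\ell,h)\}\le\lambda^{2+3c}T^{1-\alpha}<T .
\]
So some nonempty $S$ has $\lambda^{|S|}<\lambda^m\rho_S^2$. Since $\rho_S^2\le\pi^2/4<\lambda$, we get $|S|\le m$. By Lemma~\ref{lem:rho},
\[
\delta_S\ge\tfrac4{\pi^2}\lambda^{1-m}\ge\lambda^{-m}.
\]
Finally, $\lambda\le2\beta X\le X^{2+\log_2\beta}$. Hence (c) holds with $d=\lceil m(2+\log_2\beta)\rceil$, which does not depend on $\varphi$, $\ell$ or $h$.
\end{proof}

\section{Proof of Proposition~\ref{prop:table}}

\begin{proof}
We always have $\Gamma_\varphi\le T$, and Lemma~\ref{lem:gamma}(c) applies to every row. In the upper bounds we may assume $\Delta>0$.

\textbf{Row 1.} Submodularity gives $\Delta\le\sum_i\delta_{\{i\}}$. Apply Lemma~\ref{lem:gamma}(b) with $d=1$ and $\gamma=1/M$.

\textbf{Row 2.} Factoring out the finitely many zeros of $\sigma'$ shows that $\sigma'$ is within constant factors of $|Q|$ on $[0,1]$, for some polynomial $Q$. On polynomials of degree at most $\deg Q$, the $L^1$ norms over $[0,1/M]$ and $[0,1]$ are equivalent. After an affine change of variable, this gives $\gamma>0$ with
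\[
\sigma(s+t/M)-\sigma(s)\ge\gamma\bigl(\sigma(s+t)-\sigma(s)\bigr)
\]
whenever $0\le s\le s+t\le1$. The coordinate with the largest $h_i-\ell_i$ supplies at least a fraction $1/M$ of the increase of $\bar x$. So $\delta_{\{i\}}\ge\gamma\Delta$, and Lemma~\ref{lem:gamma}(b) applies.

\textbf{Row 3.} The set $S$ of the $d$ largest coordinates of $h$ has $\delta_S=\Delta$, which gives the upper bound. For the lower bound take $\ell_i=\frac12$ and $h_i=\frac12+\frac14\min\{1,\sqrt{L^d/T}\}$. Then $\delta_S=0$ for $|S|<d$, so $\tau_L=\Omega(L^d/\Delta^2)=\Omega(T)$.

\textbf{Row 4.} If $\Delta\ge\varphi(\ell)$, then
\[
\rho_{[M]}^2\ge\bigl(\sqrt{\varphi(h)}-\sqrt{\varphi(\ell)}\bigr)^2\ge\Delta/12 ,
\]
so $\Delta\tau_L\le12L^M$. Otherwise some coordinate has
\[
\frac{h_i}{\ell_i}\ge\Bigl(1+\frac\Delta{\varphi(\ell)}\Bigr)^{1/M}\ge1+\frac\Delta{2M\varphi(\ell)} .
\]
Then $\delta_{\{i\}}\ge\Delta/(2M)$, and Lemma~\ref{lem:gamma}(b) applies. For the lower bound, $\ell=(0,\dots,0)$ and $h=(1,\dots,1)$ give $\Delta=1$ and $\tau_L=4L^M/\pi^2$.

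\textbf{Row 5.} Let $t=\max_i(h_i-\ell_i)$ and $\delta=\max_i\delta_{\{i\}}\ge t^m/5$. Then $\Delta\le2\delta+t^2/5=O(\delta^{2/m})$, so $\tau_L=O(L/\Delta^m)$. Hence
\[
\Delta\min\{T,\tau_L\}\le\Delta\,\tau_L^{1/m}T^{1-1/m}=O(L^{1/m}T^{1-1/m}).
\]
Lemma~\ref{lem:gamma}(b) with $d=2$ gives the bound $L\sqrt T$. For the lower bound take $\ell=(0,0)$ and $h=(t,t)$, with $t^2=\min\{1,(L/T)^{1/m},L/\sqrt T\}$. Then $\Delta=\Theta(t^2)$ and $\tau_L=\Theta(\min\{L/t^{2m},L^2/t^4\})=\Omega(T)$.

\textbf{Row 6.} The upper bound is Lemma~\ref{lem:gamma}(b) with $d=M$. Take $\ell=0$ and $h=(t,\dots,t)$, with $t$ chosen so that
\[
2\Delta=e^{-1/t}=\sqrt{L^M/T}\le L^{-M(M-1)/2}.
\]
The right side is at most $\frac13$, so $t\le1$. For nonempty $S$ we have $2\delta_S=(2\Delta)^{M/|S|}$. Thus $\delta_S\le\Delta L^{-M/2}$ whenever $|S|<M$. It follows that $\tau_L=\Omega(L^M/\Delta^2)=\Omega(T)$, and so $\Gamma_\varphi=\Omega(\Delta T)=\Omega(\sqrt{L^MT})$.
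\end{proof}

\end{document}
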